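\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde O}

\title{Data Structures for Agnostic Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of preprocessing $k$ distributions over a domain of size $n$ so that, given samples from an unknown distribution $p$, a stored distribution near $p$ can be found quickly. Aamand et al.\ (ICML 2023) achieved $o(n)$ samples and $o(k)$ query time when $p$ is essentially one of the stored distributions, and asked whether this promise can be removed. We remove it. For arbitrary $p$, our data structure uses $n/s$ samples, space $\tO(nk+k^{1+\rho})$ and query time $\tO(n+k^{1-\Omega(\eps\rho/\log(2s/\eps))})$. It returns a stored distribution within $\ell_1$ distance $3\,\OPT+\eps$ of $p$, where $\OPT$ is the distance to the closest one. We also show that the factor $3$ is a sharp threshold in an adaptive list-of-points model that contains our algorithms. In this model the best possible saving in the query exponent is $\Theta(1/\log s)$ for every factor $C\ge3$, and $e^{-\Theta(s)}$ for every factor $1\le C<3$.
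\end{abstract}

\section{Introduction}

In the \emph{density estimation problem}, also called hypothesis selection, we know distributions $v_1,\dots,v_k$ over $[n]$ and receive samples from an unknown distribution $p$. We must report some $v_i$ with
\begin{equation}\label{eq:goal}
\|p-v_i\|_1\le C\cdot\OPT+\eps,\qquad \OPT=\min_j\|p-v_j\|_1 .
\end{equation}
In the \emph{realizable} case $p$ is promised to be one of the $v_j$. In the \emph{agnostic} case there is no promise. (These cases are called ``proper'' and ``improper'' in \cite{AAC23}.) We study the data structure version, in which the $v_j$ are preprocessed before the samples arrive. The resources to be traded against each other are samples, space and query time.

Earlier results come in two kinds.
\begin{itemize}
\item If a query may look at every hypothesis, the agnostic case is well understood. The factor $C=3$ is attained with $O(\eps^{-2}\log k)$ samples \cite{Yat85,DL01}, and no smaller factor is possible with a sample size independent of $n$ \cite{BKM19,AACS26}. If the output may be any distribution, the right factor is $2$ \cite{BKM19}. Following \cite{ABS24,AACS26}, both factors have recently been obtained with high probability in time nearly linear in $k$ \cite{Zou26,AACSSZ26,KST26}.

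\item If we insist on $o(n)$ samples, $o(k)$ query time and polynomial space, the known results need a promise on $p$. Assume that $\|p-v_j\|_2\le\eps/(2\sqrt n)$ for some $j$. The main theorem of Aamand, Andoni, Chen, Indyk, Narayanan and Silwal \cite[Theorem 3.1]{AAC23} then achieves error $\eps$ with $O(n/(\eps^2(\log k)^{1/4}))$ samples, space $\tO(nk^2)$ and query time $\tO(n)+k^{1-1/(\log k)^{1/4}}$. With $n/s$ samples, that method has query exponent $1-\Omega(\eps^2/s)$, as noted in \cite{AAC24}. The latter paper proves that list-of-points data structures of size $k^{1+\rho}$ have query exponent at least $1-O(\rho/\log s)$ for large $s$. It matches this bound in the realizable case when every $v_j$ is uniform on half of the domain.
\end{itemize}

An extension to the agnostic case is the first open problem listed in \cite{AAC23}. To our knowledge, no data structure with polynomial space, $o(n)$ samples and sublinear query time was known to achieve \eqref{eq:goal} for arbitrary $p$, for any constant $C$.

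\paragraph{Our results} We solve this problem and determine how the cost depends on $C$. All bounds below are for $n/s$ samples.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, achieves $C=3$ for arbitrary $p$ and arbitrary $v_1,\dots,v_k$. For any $\rho\in(0,1]$ it uses space $\tO(nk+k^{1+\rho})$ and query time
\[
\tO\big(n+k^{1-\Omega(\eps\rho/\log(2s/\eps))}\big).
\]
It also outputs an explicit distribution within $2\,\OPT+\eps$ of $p$. For fixed $\eps$, the saving in the exponent is of the largest order that the lower bound of \cite{AAC24} allows even in the realizable case.

\item Theorem~\ref{thm:one} achieves $C=1$ with query exponent $1-\rho\,e^{-O(s/\eps^2)}$.

\item Theorem~\ref{thm:lower} shows that this exponential loss is necessary for every $C<3$, in an adaptive list-of-points model that contains both algorithms. At the sample size used in \cite{AAC23}, a polynomial-space structure of this type with $C<3$ needs query time $\Omega(k/\log k)$.
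\end{itemize}

To compare with \cite{AAC23}, fix $\eps$ and $\rho$ and let $n^{1.01}\le k\le n^{O(1)}$, as in that paper. With their number of samples, our query time is $\tO(n)+k^{1-\Omega(1/\log\log k)}$. With their query time, we need only $n/\exp(\Omega((\log k)^{1/4}))$ samples. Our query time remains $o(k)$ with $n^{1-\Omega(1/\log\log n)}$ samples. Their promise implies $\OPT\le\eps/2$, so we recover their error guarantee up to a constant factor.

\paragraph{Open questions} Our lower bound applies only to list-based data structures, and we do not know whether the threshold at $3$ persists for general ones. We also do not determine the optimal dependence on $\eps$.

\subsection{Preliminaries}\label{sec:prelim}

Throughout, $n,k\ge2$, logarithms are natural, and $\tO$ hides factors polynomial in $\log(nk)$ and $1/\eps$. We work in the real RAM, with unit cost for elementary functions and for random draws. Success probabilities refer to a fixed $p$, and are taken over the samples and the preprocessing. We let $v^*$ be a hypothesis closest to $p$, and write
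\[
d(p,q)=\tfrac12\|p-q\|_1=\max_{S\subseteq[n]}\big(p(S)-q(S)\big)=1-\sum_x\min(p(x),q(x)).
\]

We round probabilities to a geometric grid. For $\eta\in(0,1/2]$, let
\[
\Gamma=\{(1+\eta)^{-j}:j=0,1,2,\dots\}\cap[\eta/(2n),1],
\]
so $|\Gamma|=O(\eta^{-1}\log(n/\eta))$. For $y\in[0,1]$, let $y^\downarrow$ be the largest element of $\Gamma\cup\{0\}$ that is at most $y$. For $y\in[\eta/(2n),1]$, let $y^\uparrow$ be the smallest element of $\Gamma$ that is at least $y$. Then
\begin{equation}\label{eq:round}
y-\eta y-\eta/n\le y^\downarrow\le y,\qquad y\le y^\uparrow\le(1+\eta)y .
\end{equation}
For $\gamma\in\Gamma$, we write $\gamma^-$ for its predecessor in $\Gamma\cup\{0\}$.

\begin{definition}\label{def:weighting}
A \emph{weighting} is a function $a:[n]\times\Gamma\to\R$. The \emph{score} of a distribution $v$ under $a$ is
\[
a[v]=\sum_{x\in[n]}\ \sum_{\gamma\in\Gamma:\,\gamma\le v(x)}a(x,\gamma).
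\]
The weighting is \emph{$R$-bounded} if $\sum_{x,\gamma}|a(x,\gamma)|\le1$ and $|a(x,\gamma)|\le R\gamma$ for all $x$ and $\gamma$.
\end{definition}

The lower bound uses the two-function form of the Bonami--Beckner inequality.

\begin{theorem}[{see \cite[Chapters 9 and 10]{OD14}}]\label{thm:hyper}
Let $\tau\in[0,1]$, and let $(\xi_x,\xi'_x)$, $x\in[n]$, be independent pairs of uniform signs with $\E\,\xi_x\xi'_x=\tau$. Then $\E f(\xi)g(\xi')\le\|f\|_{1+\tau}\|g\|_{1+\tau}$ for all $f,g:\{-1,1\}^n\to\R$, where the norms are taken under the uniform measure.
\end{theorem}

\section{Motivating the algorithm}\label{sec:motivation}

With $o(n)$ samples, the $\ell_1$ nearest neighbor of the empirical distribution can be far from $p$ even in the realizable case \cite[Lemma 2.1]{AAC23}. The algorithm of \cite{AAC23} therefore searches in $\ell_\infty$ and then in $\ell_2$. Neither norm tolerates a small $\ell_1$ perturbation, even if $p$ is known exactly. The following example is verified in Appendix~\ref{app:motivation}.

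\begin{lemma}\label{lem:example}
For every odd $n\ge3$ and $\alpha\in(0,1)$ there are distributions $p,v_1,v_2$ with $\|p-v_1\|_1=2\alpha$ and $\|p-v_2\|_1=2-2\alpha$ such that, in both $\ell_2$ and $\ell_\infty$, the distance from $p$ to $v_1$ is at least $\alpha$ and the distance from $p$ to $v_2$ is at most $2/\sqrt{n-1}$.
\end{lemma}

A second idea is to split the hypotheses into small blocks, tabulate a winner for each block, and run a selection algorithm on the winners. This composes two approximations, so it guarantees only the factor $9$. The algorithms of \cite{Zou26,AACSSZ26,KST26} avoid such a loss, but they update one weight per hypothesis in every round.

We will instead arrange that the only operation on the whole dataset is to find an approximate \emph{maximum} of a score. This operation incurs only additive error, and it can be indexed.

\section{The main algorithm and its analysis}\label{sec:main}

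We begin with an observation of Bousquet, Kane and Moran \cite{BKM19}. Suppose that we can find an explicit distribution $q$ with
\begin{equation}\label{eq:proxy}
d(q,v_i)\le d(p,v_i)+O(\eta)\qquad\text{for all }i.
\end{equation}
By the triangle inequality, $q$ has approximation factor $2$, and the hypothesis nearest to $q$ has factor $3$. As in \cite{Zou26,AACSSZ26,KST26}, we check \eqref{eq:proxy} on the Scheff\'e set of $q$ and $v_i$. We use the rounded version
\[
S(q,v)=\{x:v(x)\ge q(x)^\uparrow\}.
\]
If \eqref{eq:proxy} fails for $i$, then $p$ puts noticeably more mass than $q$ on $S(q,v_i)$, and we raise $q$ on that set. Our multiplicative weights thus sit on the domain, as in the algorithm of Hardt and Rothblum \cite{HR10}. Each round needs just one violated constraint, which we find by maximizing a score. (Inner product search is used to speed up a related private algorithm in \cite{HCL26}.)

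The main difficulty is to perform this search with a saving of order $1/\log s$ in the exponent. A table indexed by $\ell$ sampled domain elements can discard all but an $e^{-\Omega(\eta\ell)}$ fraction of the low-scoring hypotheses. However, it has $n^\ell$ cells, so polynomial space permits only constant $\ell$. We show that for an $R$-bounded weighting, a sampled element can be replaced by a symbol from an alphabet of size $O(R/\eta^3)$, whatever the value of $n$. We can then take $\ell$ of order $\rho\log k/\log(R/\eta)$.

To make $R$ small, we need $q$ to dominate our estimate of $p$ pointwise, up to a factor $\mathrm{poly}(s/\eta)$. We start from the add-one estimate $w_1$ computed on the first half of the samples. After an $\eta$ fraction of the second half is deleted, its empirical distribution $u$ satisfies $u\le O(s/\eta)\,w_1$. Mixing a little of $w_1$ into every iterate preserves this domination. The same inequality limits the number of rounds to $O(\eta^{-2}\log(s/\eta))$, so the second half of the samples can be reused in all of them.

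Algorithms~\ref{alg:pre} and~\ref{alg:query} give the details. Their parameters are
\begin{equation}\label{eq:params}
\eta=\frac{\eps}{84},\quad m=\Big\lfloor\frac n{2s}\Big\rfloor,\quad R=\frac{320s}{\eta^2},\quad T=\Big\lfloor\frac{2\log R}{\eta^2}\Big\rfloor+1,\quad\delta=\frac1{2k(T+1)},
\end{equation}
and they use the weightings
\begin{equation}\label{eq:weightings}
a^{u,q}(x,\gamma)=\tfrac12\big(u(x)-q(x)\big)\,\one[\gamma=q(x)^\uparrow],\qquad
a^{q}(x,\gamma)=(\gamma-\gamma^-)\,\one[\gamma\le q(x)].
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,c_0>0$ such that the following holds. Let $\eps,\rho\in(0,1]$ and $s\ge1$ satisfy $n/s\ge c_0\,\eps^{-4}\log(2s/\eps)\log k$. For any distributions $v_1,\dots,v_k$ over $[n]$, Algorithm~\ref{alg:pre} uses time and space $\tO(nk+k^{1+\rho})$. For any distribution $p$ over $[n]$, Algorithm~\ref{alg:query} takes at most $n/s$ samples and runs in time
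\[
\tO\big(n+k^{1-c\eps\rho/\log(2s/\eps)}\big).
\]
With probability at least $1-1/k$, it returns $\tilde v\in\{v_1,\dots,v_k\}$ and a distribution $q$ with
\[
\|p-\tilde v\|_1\le3\,\OPT+\eps\qquad\text{and}\qquad\|p-q\|_1\le2\,\OPT+\eps .
\]
\end{theorem}

The auxiliary lemmas are stated in Sections~\ref{sec:search} and~\ref{sec:learn} and proved in Appendices~\ref{app:search} and~\ref{app:learn}. The theorem is proved in Appendix~\ref{app:main}.

\begin{algorithm}[ht]
\caption{Preprocessing}\label{alg:pre}
\begin{algorithmic}[1]
\State \textbf{Input:} distributions $v_1,\dots,v_k$ and the parameters \eqref{eq:params}
\For{$t=0$ to $T$}
\State $D_t\gets$ an independent copy of the structure of Lemma~\ref{lem:search}, with $\zeta=\eta$
\EndFor
\State \textbf{Return} $D_0,\dots,D_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Agnostic selection in sublinear time}\label{alg:query}
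\begin{algorithmic}[1]
\State \textbf{Input:} $D_0,\dots,D_T$ and two independent samples from $p$, each of size $m$
\State $N_x,N'_x\gets$ the number of occurrences of $x$ in the first and in the second sample
\State $w_1(x)\gets(N_x+1)/(m+n)$ for all $x$
\State $B\gets\{x:N'_x>(32/\eta)(N_x+1)\}$
\State \textbf{if} $\sum_{x\in B}N'_x>\eta m$ \textbf{then} abort
\State $u\gets$ the empirical distribution of the second sample with all elements of $B$ deleted
\For{$t=1$ to $T$}
\State $q_t\gets(1-\eta)w_t+\eta w_1$
\State $i_t\gets$ the answer of $D_t$ on $a^{u,q_t}$; \quad $S_t\gets S(q_t,v_{i_t})$
\State \textbf{if} $u(S_t)-q_t(S_t)\le2\eta$ \textbf{then} set $q\gets q_t$ and exit the loop
\State $w_{t+1}\gets$ the distribution proportional to $w_t(x)\exp(\eta\,\one[x\in S_t])$
\EndFor
\State $\tilde v\gets$ the hypothesis returned by $D_0$ on $a^q$
\State \textbf{Return} $\tilde v$ and $q$
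\end{algorithmic}
\end{algorithm}

\subsection{Auxiliary lemmas for maximizing a score}\label{sec:search}

The first lemma turns a weighting into one symbol, and a hypothesis into a set of symbols that it accepts. It uses shared exponential clocks, a standard form of consistent sampling (cf.\ \cite{Bro97,Cha02}). Boundedness ensures that few of the pairs $(x,\gamma)$ counted in $a[v]$ have a clock small enough to be sampled. A short hash value is therefore enough to recognize them.

\begin{lemma}\label{lem:filter}
Let $0<\zeta\le\eta$, $R\ge1$ and $W=2\lceil4R/\zeta^3\rceil$. There is a random pair of maps $(z,F)$, taking an $R$-bounded weighting $a$ to a symbol $z(a)\in[W]$ and a distribution $v$ to a set $F(v)\subseteq[W]$, such that for all $a$ and $v$,
\[
\big|\Pr[z(a)\in F(v)]-a[v]-\beta(a)\big|\le\zeta,\qquad\text{where }\beta(a)=\sum_{x,\gamma}\max(-a(x,\gamma),0).
\]
Drawing the pair and evaluating $z$ take time $O(n|\Gamma|)$. Evaluating $F$ takes time $O(n|\Gamma|+W)$.
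\end{lemma}

The second lemma searches over strings of such symbols. It uses the coordinate sampling of \cite{IM98}, and its tables resemble the subset tables of \cite{AAC24}.

\begin{lemma}\label{lem:strings}
Let $W\ge2$ and $\rho,\zeta\in(0,1]$. Suppose we are given sets $F_{ij}\subseteq[W]$ for $i\in[k]$ and $j\in[P]$. For $z\in[W]^P$, let $f_i(z)$ be the fraction of $j\in[P]$ with $z_j\in F_{ij}$. In time $O(kPW+k^{1+\rho}\log k)$ we can build a structure that, for each fixed $z$, returns with probability at least $1/2$ an index $i$ with $f_i(z)\ge\max_{i'}f_{i'}(z)-2\zeta$. The query time is $O(\sqrt k\log k+Pk^{1-\zeta\rho/\log(2W)})$.
\end{lemma}

Combining the two gives the only data structure we need.

\begin{lemma}\label{lem:search}
Let $0<\zeta\le\eta$, $R\ge1$, $\rho\in(0,1]$ and $\delta\in(0,1/2]$. We can preprocess $v_1,\dots,v_k$ so that, for each fixed $R$-bounded weighting $a$, a query returns with probability at least $1-\delta$ an index $i$ with $a[v_i]\ge\max_ja[v_j]-6\zeta$. Up to a factor polynomial in $\log(nk/\delta)$ and $1/\zeta$, the preprocessing time and space are $(n+R)k+k^{1+\rho}$, and the query time is $n+k^{1-\Omega(\zeta\rho/\log(R/\zeta))}$.
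\end{lemma}

\subsection{Auxiliary lemmas for the iteration}\label{sec:learn}

We now turn to Algorithm~\ref{alg:query}, under the hypotheses of Theorem~\ref{thm:main}. We first establish the pointwise domination.

\begin{lemma}\label{lem:dominate}
The algorithm aborts with probability at most $e^{-\eta m/16}$. If it does not abort, then $u(x)\le\eta R\,w_1(x)$ for every $x$.
\end{lemma}

Domination makes the queries legal and bounds their number.

\begin{lemma}\label{lem:rounds}
If the algorithm does not abort, then every weighting it submits is $R$-bounded, and it exits the loop at some $t\le T$.
\end{lemma}

Although $u$ may be far from $p$, it is accurate on every set we use. The proof is a description-length argument of the kind used in adaptive data analysis \cite{DFH15}.

\begin{lemma}\label{lem:accurate}
Except with probability $4k^Te^{-2m\eta^2}$, the following holds. If the algorithm does not abort, then $|u(S)-p(S)|\le2\eta$ for $S=S(q_t,v_i)$, for every executed round $t$ and every $i\in[k]$.
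\end{lemma}

\paragraph{Putting it all together} When the loop ends, the set found by $D_t$ has a small discrepancy $u(S)-q(S)$. By Lemma~\ref{lem:search}, so does every set $S(q,v_i)$. Lemma~\ref{lem:accurate} transfers this from $u$ to $p$, which gives \eqref{eq:proxy}. Finally, $a^q[v]$ equals $1-d(q,v)$ up to rounding, so $D_0$ returns an almost nearest neighbor of $q$.

\section{Improving the approximation factor}\label{sec:one}

The distance from $p$ to a known distribution can be estimated from $o(n)$ samples \cite{VV11,JHW18}. So when $s$ grows slowly, there is no statistical obstacle to $C=1$. We build an estimator by polynomial approximation, following the method of \cite{JHW18}, and observe that it is the score of a weighting. Lemma~\ref{lem:search} then applies after rescaling. The polynomials have degree $O(s/\eps^2)$, and the rescaling factor is exponential in the degree. The proof is in Appendix~\ref{app:one}.

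\begin{theorem}\label{thm:one}
There is an absolute constant $c_1$ such that the following holds. Let $\eps,\rho\in(0,1]$, $s\ge1$ and $K=\exp(c_1s/\eps^2)$, and suppose $n\ge K\log k$. There is a data structure with preprocessing time and space $K\cdot\tO(nk+k^{1+\rho})$ and query time $K\cdot\tO(n+k^{1-\rho/K})$ that takes at most $n/s$ samples from an arbitrary $p$ and, with probability at least $1-1/k$, returns a hypothesis $\tilde v$ with $\|p-\tilde v\|_1\le\OPT+\eps$.
\end{theorem}

For example, in the setting of \cite{AAC23} with fixed $\eps$, we obtain $C=1$ with $O(n/\log\log k)$ samples and their query time $\tO(n)+k^{1-1/(\log k)^{1/4}}$.

\section{A threshold at approximation factor three}\label{sec:lower}

We now show that the gap between Theorems~\ref{thm:main} and~\ref{thm:one} is unavoidable for list-based data structures. In the list-of-points model of \cite{ALRW17,AK20,AAC24}, the lists to be scanned depend only on the query. Algorithm~\ref{alg:query} chooses lists according to the hypotheses it has already found, so we prove the bound in a model that allows this.

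\begin{definition}\label{def:model}
An \emph{adaptive list-of-points structure} with $J$ lists chooses sets $A_1,\dots,A_J$ of distributions over $[n]$, possibly at random, independently of the input. List $j$ holds the indices $i$ with $v_i\in A_j$, in increasing order. The query algorithm knows the samples and all random choices, and may compute for free. In one \emph{step} it names a list. It then receives the next unread entry $i$ of that list together with all of $v_i$, or learns that the list is exhausted. It must output an entry that it has read, or abort.
\end{definition}

Both of our data structures are of this type: the lists are the table cells in the proof of Lemma~\ref{lem:strings}, plus one list containing everything.

\begin{theorem}\label{thm:lower}
For every $C\ge1$ there are $\eps,c,s_0>0$ such that the following holds for $s\ge s_0$ and $n\ge s_0(s^2+\log k)$. Suppose an adaptive list-of-points structure with $J$ lists uses at most $n/s$ samples and at most $Q$ steps, and achieves \eqref{eq:goal} with probability at least $2/3$ on every input. Then
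\[
Q\ge\frac{k\,J^{-\tau}}{32\log(8Jk)},\qquad\text{where}\quad
\tau=\begin{cases}e^{-cs}&\text{if }C<3,\\ 1/(c\log s)&\text{if }C\ge3.\end{cases}
\]
\end{theorem}

Fix $C$, a small $\eps$ and a large $s$, and allow $k^{\rho+o(1)}$ lists, which is how many our algorithms use when $n$ and $k$ are polynomially related. The three theorems show that the optimal number of steps is
\[
k^{1-\rho\,\Theta(1/\log s)+o(1)}\quad\text{if }C\ge3,\qquad\qquad k^{1-\rho\,e^{-\Theta(s)}+o(1)}\quad\text{if }1\le C<3 .
\]

The case $C\ge3$ of Theorem~\ref{thm:lower} is a version of the lower bound of \cite{AAC24}, on the same instance; we include it to cover adaptivity. The new case is $C<3$. Here we start from the ``spikes and sinks'' construction of \cite{BKM19,AACS26}. In our version, $p$ is almost three times closer to one hypothesis than to all the others, and the mean of $p(x)$ does not reveal which. We then match $\Omega(s)$ further moments, in the manner of \cite{WY16}. Moment matching alone leaves rare large counts that could be informative, and a data structure could use them as keys. We mask them with a common exponential component. Each count is then no more informative than a bit with correlation $e^{-\Omega(s)}$, and hypercontractivity applies as in \cite{ALRW17}. The proof is in Appendix~\ref{app:lower}.

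\section{Conclusion}

Density estimation with sublinear samples, sublinear query time and polynomial space requires no promise on the query distribution. With approximation factor $3$, the agnostic problem admits the tradeoff $k^{1-\Omega(1/\log s)}$, which is the best possible for list-based structures even on realizable inputs. Every smaller factor down to $1$ is also attainable, but list-based structures then save only $e^{-\Theta(s)}$ in the exponent.

\appendix

\section{Omitted Proofs of Section~\ref{sec:motivation}}\label{app:motivation}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Let $u_1,u_2$ be uniform on the two halves of $[n-1]$, and let $e_n$ be the point mass at $n$. Take $v_1=u_1$, $v_2=(1-\alpha)u_2+\alpha e_n$ and $p=(1-\alpha)u_1+\alpha e_n$. Then $p-v_1=\alpha(e_n-u_1)$ and $p-v_2=(1-\alpha)(u_1-u_2)$. All the claims follow, since $\|u_1-u_2\|_2=2/\sqrt{n-1}$.
\end{proof}

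\section{Omitted Proofs of Section~\ref{sec:search}}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\mathcal X=([n]\times\Gamma)\cup\{\bot\}$. Draw independent exponential variables $E_\omega$ of mean $1$ for $\omega\in\mathcal X$. Independently, draw a uniformly random function $h:\mathcal X\to[W/2]$. We identify $[W]$ with $\{+,-\}\times[W/2]$.

Given $a$, let $r$ be the distribution on $\mathcal X$ with $r(x,\gamma)=|a(x,\gamma)|$ and the remaining mass on $\bot$. Let $X$ minimize $E_\omega/r(\omega)$ over the support of $r$, and let $Y$ be the minimum value. Then $X$ has law $r$, and $Y$ is exponential with mean $1$. Let $\sigma=-$ if $X\ne\bot$ and $a(X)<0$, and let $\sigma=+$ otherwise. Put $z(a)=(\sigma,h(X))$.

Given $v$, define
\[
U=\{(x,\gamma):\gamma\le v(x)\},\qquad U'=\{(x,\gamma)\in U:E_{(x,\gamma)}\le R\gamma/\zeta\},
\]
and put $F(v)=\{(+,j):j\in h(U')\}\cup\{(-,j):j\notin h(U')\}$. Summing a geometric series gives
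\[
\E|U'|\le\sum_x\sum_{\gamma\le v(x)}\frac{R\gamma}{\zeta}\le\frac R\zeta\cdot\frac{1+\eta}{\eta}\sum_xv(x)\le\frac{2R}{\zeta^2}.
\]

We claim that the events $X\in U$ and $h(X)\in h(U')$ differ with probability at most $\zeta$. If $X=(x,\gamma)\in U$ and $Y\le1/\zeta$, then $E_X=Y|a(x,\gamma)|\le R\gamma/\zeta$, so $X\in U'$. Hence the first event occurs without the second with probability at most $e^{-1/\zeta}\le\zeta/2$. For the other direction, condition on all the $E_\omega$, which fixes $X$ and $U'$. If $X\notin U$, then $h(X)\in h(U')$ has conditional probability at most $|U'|/(W/2)$. The expectation of this bound is at most $\zeta/2$, proving the claim.

Therefore $\Pr[z(a)\in F(v)]$ is within $\zeta$ of
\begin{align*}
\Pr[\sigma=+,\,X\in U]+\Pr[\sigma=-,\,X\notin U]
&=\Pr[\sigma=+,\,X\in U]-\Pr[\sigma=-,\,X\in U]+\Pr[\sigma=-]\\
&=a[v]+\beta(a).
\end{align*}
The time bounds follow from the construction.
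\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strings}]
Store each $F_{ij}$ as a bit vector, so that $f_i(z)$ can be evaluated in time $O(P)$. Append $P$ dummy coordinates with $z_j=1$ and $F_{ij}=[W]$. Index $i$ then accepts a fraction $\pi_i=(1+f_i(z))/2\in[1/2,1]$ of the $2P$ coordinates.

Let $\ell=\lfloor\rho\log k/\log(2W)\rfloor$ and build $2^{\ell+1}$ independent tables. Each table draws $j_1,\dots,j_\ell$ uniformly and independently from $[2P]$. For every $y\in[W]^\ell$, it has a cell listing the indices $i$ with $y\in F_{ij_1}\times\dots\times F_{ij_\ell}$. There are $2(2W)^\ell\le2k^\rho$ cells in total, which gives the preprocessing bound.

A query visits the tables in order and reads the cell $(z_{j_1},\dots,z_{j_\ell})$ of each. It stops when the tables run out or when it has read $M=\lceil12ke^{-\zeta\ell}\rceil$ entries in total. It returns the entry read with the largest $f_i(z)$, or index $1$ if it has read none. We have $2^\ell\le(2W)^{\ell/2}\le\sqrt k$ and $M=O(k^{1-\zeta\rho/\log(2W)})$, which gives the query bound.

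Let $i^*$ maximize $\pi_i$, put $\pi=\pi_{i^*}$, and call $i$ \emph{bad} if $\pi_i<\pi-\zeta$. In each table, $i$ lies in the query's cell with probability $\pi_i^\ell$. Consider the query's cells in the first $\lceil2\pi^{-\ell}\rceil\le2^{\ell+1}$ tables. With probability at least $1-e^{-2}$, one of them contains $i^*$. Their expected number of bad entries is at most
\[
3\pi^{-\ell}\sum_{i\text{ bad}}\pi_i^\ell\le3k(1-\zeta)^\ell\le M/4 .
\]
So with probability at least $1-e^{-2}-1/4>1/2$, these cells contain $i^*$ and fewer than $M$ bad entries. In that case the query either reads them completely or reads $M$ entries from them. Either way it reads an index that is not bad, and such an index has $f_i(z)\ge f_{i^*}(z)-2\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Draw $P=\lceil\zeta^{-2}\log(4k/\delta)\rceil$ independent pairs $(z_j,F_j)$ from Lemma~\ref{lem:filter}. Build $\lceil\log_2(2/\delta)\rceil$ independent copies of the structure of Lemma~\ref{lem:strings} for the sets $F_{ij}=F_j(v_i)$. Given $a$, compute $z=(z_1(a),\dots,z_P(a))$, query all copies, and return the answer with the largest $f_i(z)$.

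By Lemma~\ref{lem:filter}, Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|f_i(z)-a[v_i]-\beta(a)|\le2\zeta$ for all $i$. Conditionally on the pairs $(z_j,F_j)$, the answer maximizes $f_i(z)$ up to $2\zeta$ with probability at least $1-\delta/2$. Since $\beta(a)$ does not depend on $i$, the answer then maximizes $a[v_i]$ up to $6\zeta$. The resource bounds follow from $W=O(R/\zeta^3)$. The $\sqrt k$ term is absorbed because $\zeta\rho/\log(2W)\le1/2$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:learn}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:dominate}]
Put $M_x=N_x+N'_x$. For a set $A$, write $N(A)$, $N'(A)$ and $M(A)$ for the corresponding sums over $A$. Condition on all the $M_x$. The set $H=\{x:M_x>32/\eta\}$ is then fixed. It has at most $\eta m/16$ elements and contains $B$. If the algorithm aborts, then $M(B)>\eta m$ and $N(B)\le(\eta/32)N'(B)\le M(B)/4$.

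Fix $A\subseteq H$ with $M(A)>\eta m$. By exchangeability, the occurrences of elements of $A$ occupy a uniformly random set of $M(A)$ of the $2m$ sample positions. Hoeffding's inequality for sampling without replacement gives
\[
\Pr[N(A)\le M(A)/4]\le e^{-M(A)/8}\le e^{-\eta m/8}.
\]
A union bound over the at most $2^{\eta m/16}$ sets $A$ proves the first claim.

For the second claim, $m\ge n/(4s)$ gives $(m+n)/m\le5s$. If the algorithm does not abort, at least $m/2$ points of the second sample survive. So for $x\notin B$,
\[
u(x)\le\frac{2N'_x}{m}\le\frac{64}{\eta}\cdot\frac{m+n}{m}\,w_1(x)\le\frac{320s}{\eta}\,w_1(x)=\eta R\,w_1(x).
\]
For $x\in B$ we have $u(x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
We have $q_t(x)\ge\eta w_1(x)\ge\eta/(2n)$, so $q_t(x)^\uparrow$ is defined. Lemma~\ref{lem:dominate} gives $u\le Rq_t$, and hence $|u(x)-q_t(x)|/2\le R\,q_t(x)^\uparrow$. The total absolute weight of $a^{u,q_t}$ is $d(u,q_t)\le1$, so this weighting is $R$-bounded. The weighting $a^q$ satisfies $0\le a^q(x,\gamma)\le\gamma$ and has total weight $\sum_xq(x)^\downarrow\le1$.

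Suppose the loop is not exited in round $t$. Since $d(q_t,w_t)\le\eta$, we have $u(S_t)-w_t(S_t)>\eta$. By Hoeffding's lemma,
\begin{align*}
\KL(u\,\|\,w_{t+1})-\KL(u\,\|\,w_t)&=-\eta\,u(S_t)+\log\sum_xw_t(x)e^{\eta\one[x\in S_t]}\\
&\le-\eta\,u(S_t)+\eta\,w_t(S_t)+\eta^2/8<-\eta^2/2 .
\end{align*}
The divergence is nonnegative, and $\KL(u\,\|\,w_1)\le\log R<T\eta^2/2$ by Lemma~\ref{lem:dominate}. So this cannot happen in all $T$ rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
Condition on the first sample, which fixes $w_1$. The update rule makes $q_t$ a function of $(i_1,\dots,i_{t-1})$ alone, so $S(q_t,v_i)$ is a function of $(i_1,\dots,i_{t-1},i)$. As these sequences range over all possibilities, we obtain a family of at most $\sum_{t\le T}k^t\le2k^T$ sets. This family does not depend on the second sample.

Let $\hat p$ be the empirical distribution of the second sample. By Hoeffding's inequality, except with probability $4k^Te^{-2m\eta^2}$, we have $|\hat p(S)-p(S)|\le\eta$ for all sets in the family. If the algorithm does not abort, then $d(u,\hat p)=\hat p(B)\le\eta$.
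\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For $t\ge1$, the query made to $D_t$ depends only on the samples and on $D_1,\dots,D_{t-1}$. The query made to $D_0$ depends only on the samples and on $D_1,\dots,D_T$. So each query is independent of the structure that receives it, and it is $R$-bounded by Lemma~\ref{lem:rounds}. By Lemmas~\ref{lem:search}, \ref{lem:dominate} and~\ref{lem:accurate}, the probability that a search fails, the algorithm aborts, or the conclusion of Lemma~\ref{lem:accurate} fails is at most
\[
(T+1)\delta+e^{-\eta m/16}+4k^Te^{-2m\eta^2}.
\]
As $T=O(\eps^{-2}\log(2s/\eps))$, this is at most $1/k$ when $c_0$ is large enough. Assume from now on that none of these events occurs.

Let $t$ be the last round, so $q=q_t$. By \eqref{eq:weightings}, we have $2a^{u,q}[v]=u(S(q,v))-q(S(q,v))$ for every $v$. Put $S=S(q,v^*)$. The guarantee of $D_t$ and the exit condition give
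\[
u(S)-q(S)\le u(S_t)-q(S_t)+12\eta\le14\eta .
\]
On $S$ we have $v^*\ge q$, and outside $S$ we have $v^*<(1+\eta)q$ by \eqref{eq:round}. Therefore
\begin{align*}
d(q,v^*)=\sum_x\max(v^*(x)-q(x),0)&\le v^*(S)-q(S)+\eta\\
&=\big(v^*(S)-p(S)\big)+\big(p(S)-u(S)\big)+\big(u(S)-q(S)\big)+\eta\\
&\le d(p,v^*)+17\eta .
\end{align*}
In particular, $d(p,q)\le2d(p,v^*)+17\eta$.

Next, $a^q[v]=\sum_x\min(q(x),v(x))^\downarrow$, which lies between $1-d(q,v)-2\eta$ and $1-d(q,v)$ by \eqref{eq:round}. The guarantee of $D_0$ thus gives $d(q,\tilde v)\le d(q,v^*)+8\eta$. Hence
\[
d(p,\tilde v)\le d(p,q)+d(q,\tilde v)\le3d(p,v^*)+42\eta .
\]
Multiplying by $2$ and using $84\eta=\eps$ gives both approximation bounds.

The algorithm takes $2m\le n/s$ samples. There are $T+1=\tO(1)$ search structures, and each round takes $\tO(n)$ time apart from the search. Since $s\le n$, we have $R=\tO(n)$. Also $\log(R/\eta)=O(\log(2s/\eps))$. The time and space bounds now follow from Lemma~\ref{lem:search}.
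\end{proof}

\section{Omitted Proofs of Section~\ref{sec:one}}\label{app:one}

We first construct the estimator for one domain element.

\begin{lemma}\label{lem:poisson}
Let $L\ge1$ be an integer and $H=100L$. For every $y\ge0$ there is a function
\[
G_y(N,N')=\min(y,N)+\Delta_y(N)\,\one[N\le8H,\ N'\le H],
\]
computable in time $\mathrm{poly}(L)$, with the following properties.
\begin{enumerate}
\item[(a)] $G_0=0$. For $N\le8H$ we have $|\Delta_y(N)|\le2He^{8L}$, and $\Delta_y(N)$ is the same for all $y\ge8H$.
\item[(b)] If $N,N'$ are independent $\Poi(\lambda)$ variables, then
\[
|\E\,G_y(N,N')-\min(y,\lambda)|=O\big(\sqrt{\lambda/L}+\lambda/\sqrt L+1/L\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical construction behind the Nikolskii--Timan pointwise estimate. The Jackson kernel $\mathcal J$ is an even trigonometric polynomial of degree at most $L$ that is a probability density on $[-\pi,\pi]$, with $\int\psi^2\mathcal J(\psi)\,d\psi=O(L^{-2})$. Define a polynomial $P_y$ of degree at most $L$ by
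\[
P_y(H+H\cos\phi)=\int\min\big(y,\,H+H\cos(\phi+\psi)\big)\,\mathcal J(\psi)\,d\psi .
\]
Its coefficients are given by elementary integrals. Since $|\cos(\phi+\psi)-\cos\phi|\le|\psi\sin\phi|+\psi^2/2$, and $H|\sin\phi|\le\sqrt{2H\lambda}$ when $\lambda=H+H\cos\phi$, we get
\begin{equation}\label{eq:timan}
|P_y(\lambda)-\min(y,\lambda)|=O\big(\sqrt{\lambda/L}+1/L\big)\qquad(0\le\lambda\le2H).
\end{equation}
Also $0\le P_y\le2H$ on this interval, $P_0=0$, and $P_y=P_{2H}$ for $y\ge2H$.

Write $P_y(\lambda)=\sum_{j\le L}c_j(\lambda/2H)^j$. The coefficients of $P_y$ in the Chebyshev basis of $[0,2H]$ are at most $4H$ in absolute value. The monomial coefficients of the Chebyshev polynomial $T_j(2x-1)$ have absolute sum $T_j(3)\le6^j$. So $\sum_j|c_j|\le5H6^L\le He^{4L}$. Put
\[
\tilde P_y(N)=\sum_{j\le L}c_j\frac{N(N-1)\cdots(N-j+1)}{(2H)^j},\qquad\Delta_y(N)=\tilde P_y(N)-\min(y,N).
\]
Then $\E\tilde P_y(N)=P_y(\lambda)$. Using $\max(1,N/2H)^L\le e^{N/200}$ and $N\le He^{N/200}$, we obtain
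\begin{equation}\label{eq:delta}
|\Delta_y(N)|\le2He^{4L+N/200}.
\end{equation}
Part (a) follows.

For (b), let $\theta=\Pr[N'\le H]$ and $b=\E\min(y,N)-\min(y,\lambda)$, so $|b|\le\sqrt\lambda$. The bias equals $b+\theta\,\E[\Delta_y(N)\one[N\le8H]]$.

If $\lambda>2H$, then $|b|\le\lambda/\sqrt H$, and a Chernoff bound gives $\theta\le e^{-\lambda/8}\le e^{-25L}$. The second term is then at most $2He^{-17L}=O(1/L)$ in absolute value.

If $\lambda\le2H$, we use $\E\Delta_y(N)=P_y(\lambda)-\min(y,\lambda)-b$ to rewrite the bias as
\[
(1-\theta)b+\theta\big(P_y(\lambda)-\min(y,\lambda)\big)-\theta\,\E\big[\Delta_y(N)\one[N>8H]\big].
\]
By Markov's inequality, $1-\theta\le\min(1,\lambda/H)\le\sqrt{\lambda/H}$, so the first term is at most $\lambda/\sqrt H$ in absolute value. The second is bounded by \eqref{eq:timan}. For the third, $N>8H$ implies $N/200\le N-4H$. By \eqref{eq:delta}, that term is at most
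\[
2He^{4L-4H}\,\E e^N\le2He^{4L-4H+2H(e-1)}\le2He^{4L-H/2}=O(1/L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\eta=\eps/32$, $m=n/(4s)$ and $L=\lceil c_2s/\eta^2\rceil$, for a large absolute constant $c_2$. Draw two samples of independent $\Poi(m)$ sizes. Their counts $N_x,N'_x\sim\Poi(mp(x))$ are all independent. We abort before sampling if the sizes add up to more than $4m=n/s$, which has probability $e^{-\Omega(m)}$. Define
\[
a(x,\gamma)=\frac{G_{m\gamma}(N_x,N'_x)-G_{m\gamma^-}(N_x,N'_x)}{m},\qquad\text{so that}\qquad a[v]=\frac1m\sum_xG_{m\,v(x)^\downarrow}(N_x,N'_x).
\]

\emph{Accuracy.} Fix $v$. By Lemma~\ref{lem:poisson}(b) and Cauchy--Schwarz, $\E\,a[v]$ differs from $\sum_x\min(v(x)^\downarrow,p(x))$ by
\[
O\Big(\sqrt{\frac n{mL}}+\frac1{\sqrt L}+\frac n{mL}\Big)\le\eta .
\]
By \eqref{eq:round}, that sum is within $2\eta$ of $1-d(p,v)$.

We bound the fluctuations of the two parts of $G$ separately. Let $N,\bar N$ be independent $\Poi(\lambda)$ variables, let $g$ be $1$-Lipschitz, and let $|t|\le1$. By Jensen's inequality and symmetry,
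\[
\E e^{t(g(N)-\E g(N))}\le\E\cosh\big(t(g(N)-g(\bar N))\big)\le\E\cosh\big(t(N-\bar N)\big)=e^{2\lambda(\cosh t-1)}\le e^{2\lambda t^2}.
\]
Taking $t=\pm\eta/4$ shows that $\sum_x\min(m\,v(x)^\downarrow,N_x)$ deviates from its mean by more than $\eta m$ with probability at most $2e^{-\eta^2m/8}$. The other part is a sum of $n$ independent terms bounded by $2He^{8L}$. By Hoeffding's inequality, it deviates by more than $\eta m$ with probability at most $2\exp(-ne^{-O(L)})$. If $c_1$ is large enough, then with probability at least $1-1/(2k)$ we do not abort and
\begin{equation}\label{eq:estimate}
\big|a[v_i]-(1-d(p,v_i))\big|\le5\eta\qquad\text{for all }i.
\end{equation}

\emph{Boundedness.} The part of $a(x,\gamma)$ coming from $\min(y,N)$ lies in $[0,\gamma]$, and these parts sum to at most $\sum_xN_x/m\le4$. By Lemma~\ref{lem:poisson}(a), the part coming from $\Delta$ vanishes unless $m\gamma^-<8H$. This leaves $O(\eta^{-1}\log(Hs/\eta))$ values of $\gamma$ for each $x$. Each such part is at most $4He^{8L}/m$ in absolute value, and $1/m=4s/n\le8s\gamma/\eta$. Hence $a/K_0$ is $1$-bounded for a fixed number $K_0=e^{O(L)}$.

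\emph{Search.} Apply Lemma~\ref{lem:search} to $a/K_0$ with $R=1$, $\zeta=\eta/K_0$ and $\delta=1/(2k)$. It returns $\tilde v$ with $a[\tilde v]\ge a[v^*]-6\eta$. By \eqref{eq:estimate}, $d(p,\tilde v)\le d(p,v^*)+16\eta$, which is the claimed guarantee. The resource bounds follow from Lemma~\ref{lem:search}, since $1/\zeta=e^{O(s/\eps^2)}$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lower}}\label{app:lower}

Let $v^*$ be a random hypothesis and $y$ a random input to the query algorithm. Call the pair $(v^*,y)$ \emph{$\tau$-weak} if all $[0,1]$-valued functions $f,g$ satisfy
\[
\E f(v^*)g(y)\le\big(\E f(v^*)\cdot\E g(y)\big)^{1/(1+\tau)}.
\]
This follows from the inequality $\E fg\le\|f\|_{1+\tau}\|g\|_{1+\tau}$, because $f^{1+\tau}\le f$ and $g^{1+\tau}\le g$. The property is preserved when the two sides are processed separately with independent randomness, as one sees by replacing $f$ and $g$ by conditional expectations.

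\begin{lemma}\label{lem:lists}
Let $(v^*,y)$ be $\tau$-weak with $0<\tau\le1$, and let $\mu$ be the law of $v^*$. Form a dataset by placing $v^*$ at a uniformly random index $i^*$ and drawing the other hypotheses independently from $\mu$. Suppose an adaptive list-of-points structure with $J$ lists makes at most $Q$ steps, and on input $y$ reads the entry $i^*$ with probability at least $1/2$. Then $Q\ge kJ^{-\tau}/(32\log(8Jk))$.
\end{lemma}

\begin{proof}
By averaging, we may fix the random choices of the structure. We may also assume $Q\le k/8$. Let $V$ consist of $k$ independent draws from $\mu$, independent of $(v^*,y,i^*)$. We obtain the real dataset by overwriting position $i^*$ of $V$ with $v^*$.

Consider the \emph{reference run} of the algorithm on the dataset $V$ with input $y$. Let $t_j$ be the last index it reads from list $j$. We set $t_j=k$ if it learns that the list is exhausted, and $t_j=0$ if it never names the list. Suppose the reference run does not read $i^*$, and that $t_j<i^*$ for every $j$ with $v^*\in A_j$. By induction on the steps, the real run then receives the same answers, so it does not read $i^*$ either. The reference run is independent of $i^*$, so it reads $i^*$ with probability at most $Q/k\le1/8$.

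Let $\alpha_j=\mu(A_j)$ and $\Lambda=\log(8Jk)$. Lists with $\alpha_j=0$ can be ignored. Let $\mathcal E$ be the event that, for every $j$, every block of $\lceil\Lambda/\alpha_j\rceil$ consecutive positions of $V$ contains a member of $A_j$. Its complement has probability at most $Jke^{-\Lambda}=1/8$. On $\mathcal E$, a step on list $j$ advances the position in that list by at most $2\Lambda/\alpha_j$ indices. So $\sum_j\alpha_jt_j\le2\Lambda Q$ on $\mathcal E$.

Put $g_j(y)=\E[\one_{\mathcal E}\,t_j/k\mid y]$ and $\beta_j=\E g_j(y)$. Then $\sum_j\alpha_j\beta_j\le2\Lambda Q/k$. Since $V$ and $i^*$ are independent of each other and of $(v^*,y)$,
\[
\Pr[\mathcal E,\ v^*\in A_j,\ t_j\ge i^*]=\E\big[\one[v^*\in A_j]\,g_j(y)\big]\le(\alpha_j\beta_j)^{1/(1+\tau)}.
\]
Summing over $j$ and applying H\"older's inequality gives
\[
\frac12\le\frac18+\frac18+\Big(J^\tau\cdot\frac{2\Lambda Q}{k}\Big)^{1/(1+\tau)}.
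\]
Thus $2\Lambda QJ^\tau/k\ge4^{-(1+\tau)}\ge1/16$.
\end{proof}

The next lemma perturbs two laws with the same mean so that their Poisson mixtures are multiplicatively close at every count. We write $\delta_t$ for the point mass at $t$.

\begin{lemma}\label{lem:mask}
For every $\kappa\in(0,1/2]$ there are $c,s_1>0$ such that the following holds for $s\ge s_1$. Let $\bar\nu_0,\bar\nu_1$ be laws on $[0,2]$ with mean $1$. There are laws $\nu'_0,\nu'_1$ on $[0,\infty)$ with mean $1$ such that $\nu_b=(1-\kappa)\bar\nu_b+\kappa\nu'_b$ has second moment at most $3s^2$, and the mixtures $P_b(N)=\E_{t\sim\nu_b}\Pr[\Poi(2t/s)=N]$ satisfy
\[
|P_1(N)-P_0(N)|\le e^{-cs}\min(P_0(N),P_1(N))\qquad\text{for all }N\ge0.
\]
\end{lemma}

\begin{proof}
Let $L=\lfloor\kappa^2s/320\rfloor\ge1$ and $M=8L^2/\kappa^2$. Let $2=t_0<\dots<t_L=2+M$ be the extremal points of the Chebyshev polynomial $T_L$, rescaled to $[2,2+M]$. Let $\ell_0,\dots,\ell_L$ be the Lagrange basis for these nodes. For $t\in[0,2]$ we have $\ell_0(t)\ge1$ and $(-1)^j\ell_j(t)\ge0$. Therefore
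\[
\sum_j|\ell_j(t)|=\sum_j(-1)^j\ell_j(t)=T_L\Big(1+\frac{2(2-t)}M\Big)\le T_L\big(\cosh(\kappa/L)\big)=\cosh\kappa\le1+\kappa^2,
\]
and so $\sum_j|\ell_j(t)-\one[j=0]|\le\kappa^2$.

Put $c_j=\int t\,\ell_j(t)\,d(\bar\nu_1-\bar\nu_0)$. Both measures $t\,d\bar\nu_b$ are probability measures. Hence $\sum_jc_j=0$ and $\sum_j|c_j|\le2\kappa^2$. The positive parts $c_j^+$ and the negative parts $c_j^-$ thus have a common sum $z\le\kappa^2$. By interpolation,
\begin{equation}\label{eq:moments}
\sum_jc_jt_j^{r-1}=\int t^r\,d(\bar\nu_1-\bar\nu_0)\qquad(1\le r\le L+1).
\end{equation}
Let $\mathrm{Exp}$ be the exponential law with mean $s/2$, and let $\kappa'=2(\kappa-(1-\kappa)z)/s\in[\kappa/s,2\kappa/s]$. Consider the measures
\[
(1-\kappa)\Big(\bar\nu_0+\sum_j\frac{c_j^+}{t_j}\delta_{t_j}\Big)+\kappa'\,\mathrm{Exp},\qquad
(1-\kappa)\Big(\bar\nu_1+\sum_j\frac{c_j^-}{t_j}\delta_{t_j}\Big)+\kappa'\,\mathrm{Exp}.
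\]
Each has first moment $(1-\kappa)(1+z)+\kappa's/2=1$. Each has mass at most $1$, because $t_j\ge2$ and $s\ge2$. Add the missing mass at $0$ to obtain $\nu_0$ and $\nu_1$. These have the required form, and their second moments are at most $2+M+\kappa's^2/2\le3s^2$.

The signed measure $\nu_1-\nu_0$ has total variation norm at most $2$ and is supported on $[0,2+M]$. On that interval $\lambda=2t/s\le4M/s\le L/10$. By \eqref{eq:moments}, the measure integrates every polynomial of degree at most $L$ to zero. For complex $w$ with $|w|=2$, it follows that
\[
\Big|\sum_N(P_1(N)-P_0(N))w^N\Big|=\Big|\int e^{\lambda(w-1)}\,d(\nu_1-\nu_0)\Big|\le2\sum_{r>L}\frac{(0.3L)^r}{r!}\le2e^{-L+0.3eL}\le2e^{-L/6}.
\]
Cauchy's estimate gives $|P_1(N)-P_0(N)|\le2e^{-L/6}2^{-N}$. Under $\mathrm{Exp}$, the variable $\lambda$ is exponential with mean $1$, so $P_b(N)\ge\kappa'2^{-N-1}$. The ratio of these two bounds is at most $4se^{-L/6}/\kappa$. This is at most $e^{-cs}$ for a suitable $c>0$ and all large $s$.
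\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we define a random triple $(v^*,p,N)$. Given $v^*$ and the weights defining $p$, the counts $N_x$ are independent Poisson variables with means proportional to $p(x)$. We form $y$ by listing $N_x$ copies of each $x$ in uniformly random order and keeping the first $\lfloor n/s\rfloor$. If there are too few, we set $y=\bot$ and the algorithm makes no steps. Conditionally on there being enough, $y$ is an i.i.d.\ sample from $p$.

We plant $v^*$ in a dataset as in Lemma~\ref{lem:lists} and check two facts.
\begin{enumerate}
\item[(i)] With probability at least $3/4$, we have $y\ne\bot$ and $i^*$ is the only index satisfying \eqref{eq:goal}.
\item[(ii)] The pair $(v^*,y)$ is $\tau$-weak.
\end{enumerate}
By (i), the algorithm reads $i^*$ with probability at least $\frac34\cdot\frac23=\frac12$. The theorem then follows from (ii) and Lemma~\ref{lem:lists}.

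\medskip\noindent\textbf{The case $C<3$.} Let $\theta=(3-C)/30$ and $\eps=\kappa=\theta^3$. For $x\in[n]$ and $b\in\{0,1\}$, put $\sigma_x=(-1)^x$ and $\varphi_x(b)=1+\sigma_x\theta b$. A random hypothesis is the distribution proportional to $(\varphi_x(b_x))_x$, where the $b_x$ are independent Bernoulli$(\theta)$ bits. For each $x$, apply Lemma~\ref{lem:mask} to the laws
\[
\bar\nu_{x,0}=\delta_1,\qquad\bar\nu_{x,1}=\frac1{1+\theta}\,\delta_{1+\sigma_x\theta}+\frac\theta{1+\theta}\,\delta_{1-\sigma_x},
\]
both of mean $1$, to obtain $\nu_{x,0}$ and $\nu_{x,1}$. Let $b^*$ be the bits of $v^*$. Draw $t_x\sim\nu_{x,b^*_x}$ independently, let $p$ be proportional to $t$ (uniform if $t=0$), and let $N_x\sim\Poi(2t_x/s)$.

We verify (i). Let $b$ be a Bernoulli$(\theta)$ bit independent of everything else. If $t_x$ were drawn from $\bar\nu_{x,b^*_x}$, we would have $\E|t_x-\varphi_x(b^*_x)|=\theta^2$. Counting only the outcomes with $b\ne b_x^*$, we would also have
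\[
\E|t_x-\varphi_x(b)|\ge\theta(1-\theta)\Big(\theta+\frac{2\theta}{1+\theta}\Big)\ge3\theta^2-6\theta^3 .
\]
Two nonnegative variables of mean $1$ are at expected distance at most $2$. So passing from $\bar\nu$ to $\nu$ changes each expectation by at most $2\kappa$, and
\[
\E|t_x-\varphi_x(b^*_x)|\le\theta^2+2\theta^3,\qquad\E|t_x-\varphi_x(b)|\ge3\theta^2-8\theta^3 .
\]
Recall that $n\ge s_0(s^2+\log k)$ and $\E t_x^2\le3s^2$. If $s_0$ is large enough in terms of $\theta$, the following hold together with probability at least $3/4$.
\begin{itemize}
\item By Chebyshev's inequality, the averages over $x$ of $t_x$, of $|t_x-\varphi_x(b^*_x)|$ and of $\E_b|t_x-\varphi_x(b)|$ are within $\theta^3$ of their means.
\item By Hoeffding's inequality, for every hypothesis the average of $\varphi_x(b_x)$ is within $\theta^3$ of $1$.
\item By Hoeffding's inequality conditionally on $t$, for every hypothesis other than $v^*$ the average of $|t_x-\varphi_x(b_x)|$ is within $\theta^3$ of its conditional mean.
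\item The total count, which given $t$ is $\Poi(2\|t\|_1/s)$, is at least $n/s$.
\end{itemize}
On this event, normalizing the vectors $t/n$ and $(\varphi_x(b_x)/n)_x$ moves each of them by at most $\theta^3$ in $\ell_1$. Therefore
\[
\|p-v^*\|_1\le\theta^2+5\theta^3,\qquad\|p-v_i\|_1\ge3\theta^2-12\theta^3\quad(i\ne i^*).
\]
Since $3-C=30\theta$, we have $C(\theta^2+5\theta^3)+\eps<3\theta^2-12\theta^3$. This proves (i).

For (ii), let $\tau=e^{-cs}$ with $c$ from Lemma~\ref{lem:mask}, and take $\xi,\xi'$ as in Theorem~\ref{thm:hyper}. We generate $b^*$ from $\xi$ and $N$ from $\xi'$, one coordinate at a time. If $\xi_x=-1$, set $b^*_x=0$. Otherwise set $b^*_x=1$ with probability $2\theta$. Then $b^*_x$ is Bernoulli$(\theta)$, and
\[
\E[\xi'_x\mid b^*_x=1]=\tau,\qquad\E[\xi'_x\mid b^*_x=0]=-\tau\theta/(1-\theta).
\]
Let $P_0,P_1$ be the Poisson mixtures for coordinate $x$, and let $\bar P=(1-\theta)P_0+\theta P_1$. Draw $N_x$ from
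\[
\bar P+\xi'_x\,\frac{1-\theta}{\tau}\,(P_1-P_0).
\]
This is a probability distribution, because $|P_1-P_0|\le\tau\bar P$ pointwise. Given $b^*_x=1$, the law of $N_x$ is $\bar P+(1-\theta)(P_1-P_0)=P_1$. Given $b^*_x=0$, it is $\bar P-\theta(P_1-P_0)=P_0$. So $(b^*,N)$ has the correct joint law, and (ii) follows from Theorem~\ref{thm:hyper}.

\medskip\noindent\textbf{The case $C\ge3$.} We use the instance of \cite{AAC24}, with $\eps=1/3$. A random hypothesis is uniform on $\{x:b_x=1\}$ for uniform bits $b_x$, or on $[n]$ if this set is empty. Let $b^*$ be the bits of $v^*$. Put $p=v^*$ and $N_x=b^*_xM_x$, where the $M_x\sim\Poi(4/s)$ are independent.

For large $s_0$, Chernoff bounds show that the following hold with probability at least $3/4$: the support of $v^*$ has size between $n/3$ and $2n/3$, every other support misses at least $n/6$ of its elements, and $\sum_xN_x\ge n/s$. Then $\OPT=0$ and $\|p-v_i\|_1\ge1/2$ for $i\ne i^*$. This proves (i).

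For (ii), the pair $Y_x=(M_x,N_x)$ reveals $b^*_x$ with probability $\omega=\Pr[M_x>0]\le4/s$, and otherwise reveals nothing. Let $r=\lfloor\frac12\log_2s\rfloor\ge2$ and $\tau=1/(r-1)=O(1/\log s)$. For large $s$ we have $\omega2^r\le4/\sqrt s\le\tau$. A nonnegative function $f$ of one bit, scaled to have mean $1$, takes the values $1\pm\alpha$ with $|\alpha|\le1$. Hence
\[
\E\Big[\E[f(b^*_x)\mid Y_x]^r\Big]=1-\omega+\omega\,\frac{(1+\alpha)^r+(1-\alpha)^r}2\le1+\omega2^r\alpha^2\le1+\tau\alpha^2 .
\]
Theorem~\ref{thm:hyper} with $n=1$ and $g=f$ gives $1+\tau\alpha^2\le\|f\|_{1+\tau}^2$. As $r\ge2$, we obtain $\|\E[f(b_x^*)\mid Y_x]\|_r\le\|f\|_{1+\tau}$. The exponent conjugate to $r$ is $1+\tau$, so H\"older's inequality yields
\[
\E f(b^*_x)g(Y_x)\le\|f\|_{1+\tau}\|g\|_{1+\tau}\qquad\text{for all }f,g\ge0 .
\]
This extends to $n$ independent coordinates by induction. Condition on the last pair $(b^*_n,Y_n)$, apply the inequality for $n-1$ coordinates, and then apply the one-coordinate inequality to the two resulting norms. Since $v^*$ is a function of $b^*$ and $y$ is generated from $(Y_x)_x$, (ii) follows.
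\end{proof}

\end{document}
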